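# A Characterization of the Bounded Feasible Sets of the Mathematical Program with Linear Complementarity Constraints under the Uniform LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which shapes a bounded set defined by linear complementarity constraints can have under the uniform LICQ of Fukushima and Tseng. In each dimension $d\ge1$ these sets are, up to homeomorphism, exactly the compact stably parallelizable manifolds. Every such manifold, with its smooth structure, is the smoothed feasible set of a problem with linear objective function whose C-stationary points reproduce the critical points of a prescribed Morse function (maximal on the boundary, if there is one). This yields a necessary and sufficient condition on the numbers of C-stationary points of each index, when all are nondegenerate. Without side inequalities, $(1+o(1))\log_2\gamma$ complementarity pairs are necessary and sufficient for a closed orientable surface of genus $\gamma$.

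**Key words.** MPEC, uniform LICQ, $\epsilon$-feasible set, stably parallelizable manifold, C-stationary point.

## 1 Introduction

Our subject is the mathematical program with equilibrium constraints (MPEC)

$$\begin{array}{lll}\text{minimize}&f(z)&\\ \text{subject to}&G_i(z)\ge0,\quad H_i(z)\ge0,\quad G_i(z)H_i(z)=0&i=1,\dots,m,\\ &g_j(z)\le0&j=1,\dots,p,\\ &h_l(z)=0&l=1,\dots,q,\end{array}\tag{1}$$

with affine constraint functions and a twice continuously differentiable $f$ on $\Re^n$. Its number of degrees of freedom is $d:=n-m-q$.

The active-set algorithm of Fukushima and Tseng [7] is built on a linear independence constraint qualification (LICQ) that holds uniformly on an $\epsilon$-neighborhood of the whole feasible set. Such an assumption is generic [18], but it is global, and so it may restrict the feasible set as a whole. Some restrictions are known. Jongen, Rückmann and Shikhman showed that the feasible set is locally a Lipschitz manifold [10] and that its topology forces the presence of C-stationary points [9]. Eaves and Scarf [4] oriented the regular solution sets of piecewise linear equations. In the other direction, the intersections of quadrics studied in [1, 13] become special systems of the form (1) after a change of variables, and they provide examples with complicated homology. However, these results do not say which manifolds, or which configurations of stationary points, actually occur.

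This paper answers both questions for bounded feasible sets with $d\ge1$. A smooth manifold is *stably parallelizable* if the sum of its tangent bundle and a trivial bundle is trivial. We show that the uniform LICQ forces the feasible set to be homeomorphic to such a manifold (Theorem 1). Conversely, every compact manifold of this kind occurs, together with the critical points of any Morse function on it, for a problem with only affine data (Theorem 2). We then find all relations among the numbers of nondegenerate C-stationary points (Theorem 3). These include a parity law that does not follow from the Morse relations of [9] and Poincaré duality. For surfaces, we also find the asymptotically least number of complementarity pairs (Theorem 4).

The proofs borrow Ehresmann's method of trivializing a map by flows, Pontryagin's construction [15], and approximation by ridge functions [16]. Approximation alone may split a critical point into many stationary points, and we add a piecewise linear term to the objective function to prevent this.

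Regarding notation, $[\cdot]_+:=\max\{0,\cdot\}$ and $e_i$ is the $i$th unit vector. Manifolds are nonempty and may be disconnected or have a boundary. A manifold is *closed* if it is compact and has no boundary. Standard facts on tubular neighborhoods and Morse functions are used as in [8].

## 2 Some Properties

Put $r:=m+q$ and

$$\Phi:=(\min\{G_1,H_1\},\dots,\min\{G_m,H_m\},h_1,\dots,h_q).$$

The $\epsilon$-feasible set of [7] can be written as

$$\mathcal F_\epsilon=\{z:\ \Phi(z)\in[0,\epsilon]^m\times\{0\},\ g(z)\le0\},$$

and $\mathcal F_0$ is the feasible set of (1). We call $G_i$ or $H_i$ *$\epsilon$-active* at $z$ if its value is at most $\epsilon$, and $g_j$ if its value is at least $-\epsilon$. Every $h_l$ is $\epsilon$-active, and *active* means $0$-active. The LICQ at a feasible point says that the active gradients are linearly independent. The *uniform LICQ* says that, for some $\epsilon>0$, the $\epsilon$-active gradients are linearly independent at every point of $\mathcal F_\epsilon$. [For affine constraints this is equivalent to the quantitative form used in [7].]

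A feasible point is *C-stationary* if

$$\nabla f+\sum_j\lambda_j\nabla g_j+\sum_l\mu_l\nabla h_l=\sum_i(v_i\nabla G_i+w_i\nabla H_i),\tag{2}$$

where the multipliers of inactive functions vanish, $\lambda\ge0$, and $v_iw_i\ge0$ for each *biactive* $i$, that is, each $i$ with $G_i=H_i=0$. Under the LICQ, B-stationarity is equivalent to C-stationarity with $v_i,w_i\ge0$ for all biactive $i$ [17].

As in [9, 12], a C-stationary point satisfying the LICQ is *nondegenerate* if $\lambda_j>0$ for active $g_j$, $v_iw_i>0$ for biactive $i$, and the Hessian of the Lagrangian is nonsingular on the subspace orthogonal to the active gradients. Its *index* is the number of negative eigenvalues of this restricted Hessian plus the number of biactive $i$ with $v_i<0$.

For $t>0$, smoothing methods [5, 6] replace $\mathcal F_0$ by

$$\mathcal S_t:=\{z:\ G_i(z)>0,\ H_i(z)>0,\ G_i(z)H_i(z)=t\ \ \forall i,\ \ g(z)\le0,\ h(z)=0\}.$$

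Let $\psi_t(s):=(s+\sqrt{s^2+4t})/2$, as in [2]. Then $0\le\psi_t-[\cdot]_+\le\sqrt t$ and $0<\psi_t'<1$. As $t\to0$, $\psi_t'$ converges to the derivative of $[\cdot]_+$ uniformly outside every neighborhood of $0$. Let $\Phi_t$ be obtained from $\Phi$ by replacing $\min\{G_i,H_i\}=G_i-[G_i-H_i]_+$ with $G_i-\psi_t(G_i-H_i)$. Then $\mathcal S_t=\{\Phi_t=0,\ g\le0\}$. Both $\mathcal F_\delta$ and $\mathcal S_{\delta^2}$ lie in

$$\mathcal N_\delta:=\{z:\ \|\Phi(z)\|_\infty\le\delta,\ g_j(z)\le\delta\ \ \forall j\}.$$

**Lemma 1** *Let $\mathcal F_0$ be nonempty and bounded. Then $\mathcal N_\delta$ is compact for small $\delta$, and it shrinks to $\mathcal F_0$ as $\delta\to0$. If the LICQ holds at every feasible point, then for small $\delta$ the $\delta$-active gradients are linearly independent at every point of $\mathcal N_\delta$. In particular, the uniform LICQ holds.*

**Proof.** The set $\mathcal N_\delta$ is a union of $2^m$ polyhedra in which only the right-hand sides depend on $\delta$. By Farkas lemma, one that is empty for $\delta=0$ stays empty for small $\delta$. One that is nonempty for $\delta=0$ has a trivial recession cone and stays bounded. The compact sets $\mathcal N_\delta$ decrease with intersection $\mathcal F_0$. Finally, if $z^k\in\mathcal N_{\delta_k}$ converges to $\bar z$ and $\delta_k\to0$, then for large $k$ every function that is $\delta_k$-active at $z^k$ is active at $\bar z$. ■

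**Theorem 1** *Let $\mathcal F_0$ be nonempty and bounded, and let the uniform LICQ hold.*

*(a) For all small $\epsilon>0$, $\mathcal F_\epsilon$ is homeomorphic to $\mathcal F_0\times[0,1]^m$.*

*(b) For all small $t>0$, $\mathcal S_t$ is a compact stably parallelizable $d$-manifold with corners, and it is homeomorphic to $\mathcal F_0$. It has no corners if $p\le1$ and no boundary if $p=0$.*

**Proof.** Fix $\delta>0$ as in Lemma 1. We first find a smooth, compactly supported $V:\Re^n\to\Re^{n\times r}$ such that, at every $z\in\mathcal N_\delta$,

$$\nabla G_i^TV=e_i^T,\qquad\nabla H_i^TV=e_i^T,\qquad\nabla g_j^TV=0,\qquad\nabla h_l^TV=e_{m+l}^T\tag{3}$$

for those functions that are $\delta$-active at $z$. At each $\bar z\in\mathcal N_\delta$, linear independence gives a matrix satisfying (3). It also serves at nearby points, where no further function is $\delta$-active. A partition of unity combines these matrices into $V$.

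For $a\in\Re^r$, let $T_a$ be the diffeomorphism of $\Re^n$ that follows the flow of the first column of $V$ for time $a_1$, then that of the second column for time $a_2$, and so on. Choose $\delta_1\in(0,\delta/8)$ so that, for $a\in C:=[-\delta_1,\delta_1]^r$, no constraint function varies by more than $\delta/8$ along such a path.

Consider a path, run forward or backward, that starts in $\Omega:=\{\Phi\in C,\ g\le0\}$. It stays in $\mathcal N_\delta$. By (3), a function $G_i$ or $H_i$ that starts at or below $\delta/2$ changes by exactly $\pm a_i$. One that starts above $\delta/2$ stays above $3\delta/8$ and is never the smaller of its pair. Similarly, each $g_j$ is constant or stays negative, and $h_l$ changes by $\pm a_{m+l}$. Thus

$$\Phi(T_a^{\pm1}(z))=\Phi(z)\pm a,\qquad g(T_a^{\pm1}(z))\le0\qquad\forall\,z\in\Omega,\ a\in C.$$

It follows that $(z,a)\mapsto T_a(z)$ is a homeomorphism of $\mathcal F_0\times C$ onto $\Omega$, with inverse $z\mapsto(T_{\Phi(z)}^{-1}(z),\Phi(z))$. Restricting $a$ to $[0,\epsilon]^m\times\{0\}$ proves (a).

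For (b), let $\sqrt t\le\delta_1$, so that $\mathcal S_t\subseteq\Omega$. For $z\in\mathcal F_0$, the point $T_a(z)$ lies in $\mathcal S_t$ if and only if $a$ is a fixed point of

$$E_z(a):=(\Phi-\Phi_t)(T_a(z)),$$

which maps $C$ into itself. The last $q$ components of $E_z$ vanish. For $i\le m$, the $i$th component is $\psi_t-[\cdot]_+$ evaluated at $(G_i-H_i)(T_a(z))$. If $G_i(z)$ and $H_i(z)$ are both at most $\delta/2$, this argument does not depend on $a$. Otherwise its absolute value is at least $\delta/4$ on $C$, and the Lipschitz constant of the component tends to zero with $t$, uniformly in $z$. So for small $t$ the maps $E_z$ are uniform contractions, and their fixed points $a(z)$ depend continuously on $z$. The map $z\mapsto T_{a(z)}(z)$ is a continuous bijection of the compact set $\mathcal F_0$ onto $\mathcal S_t$, and hence a homeomorphism.

Let $t\to0$, and let points of $\mathcal S_t$ converge to $\bar z\in\mathcal F_0$. For $i\le m$, every limit of the gradient of the $i$th component of $\Phi_t$ is a convex combination of those of $\nabla G_i,\nabla H_i$ that are active at $\bar z$. The LICQ and compactness therefore show that, for small $t$, the gradients of the components of $\Phi_t$ and of the active $g_j$ are independent throughout $\mathcal S_t$. Thus $\mathcal S_t$ is a manifold with corners of dimension $n-r=d$, with the stated properties when $p\le1$. The gradients of the components of $\Phi_t$ trivialize its normal bundle, so it is stably parallelizable. ■

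**Note 1:** Theorem 1 extends to $C^\infty$ constraint functions when $\mathcal F_0$ is compact and the LICQ holds at every feasible point. Intersect $\mathcal N_\delta$, $\mathcal F_\epsilon$, $\mathcal S_t$ and $\Omega$ with a fixed closed ball containing $\mathcal F_0$ in its interior. The conclusions of Lemma 1 then follow from compactness and continuity. For small $\delta$, the set $\mathcal N_\delta$ misses the boundary of the ball, so the paths cannot leave it. Near each $\bar z$, solve (3) by a smooth matrix function instead of a constant matrix. The rest of the proof is unchanged.

## 3 A Construction

Let $X$ be a closed stably parallelizable manifold of dimension $d\ge1$, and let $\varphi$ be a Morse function on $X$ with critical points $x^1,\dots,x^N$. We construct a problem (1) from them in four steps.

By a *ridge sum* on $\Re^k$ we mean an expression

$$\tilde w(x)=\alpha+a^Tx+\sum_jc_j\,[a_j^Tx-b_j]_+.$$

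A vector $\theta$ with entries in $[0,1]$ is *admissible* at $x$ if $\theta_j=1$ whenever $a_j^Tx>b_j$ and $\theta_j=0$ whenever $a_j^Tx<b_j$. We write $\nabla^\theta\tilde w:=a+\sum_jc_j\theta_ja_j$. With $K:=[-2,2]^k$, we call $\tilde w$ *$\delta$-close* to a smooth function $w$ if

$$|\tilde w(x)-w(x)|<\delta,\qquad\|\nabla^\theta\tilde w-\nabla w(x)\|<\delta$$

for all $x\in K$ and all $\theta$ admissible at $x$.

**Step 1:** Partition $\{1,\dots,Nd\}$ into sets $J_1,\dots,J_N$ of size $d$. Near $x^\nu$, choose coordinates $(\xi_i)_{i\in J_\nu}$, centered at $x^\nu$, in which

$$\varphi=\varphi(x^\nu)+\sum_{i\in J_\nu}\sigma_i\xi_i^2,\qquad\sigma_i=\pm1.\tag{4}$$

Extend each $\xi_i$ from a smaller neighborhood to a smooth function $X\to(-1,1)$ that equals $1/2$ at the other critical points. Append the components of an embedding of $X$ in a cube of large dimension. This identifies $X$ with a submanifold of $(-1,1)^{k-1}$, where $k-1>2d$ and $x_i=\xi_i$ for $i\le Nd$.

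A stably parallelizable submanifold whose codimension exceeds its dimension has a trivial normal bundle [11, Lemma 3.3]. By Pontryagin's construction [15, §7], there is then a smooth map $P$ from $\Re^{k-1}$ to the unit sphere of $\Re^{k-d}$ with a regular value $e$ such that $P^{-1}(e)=X$. Set

$$u(x',x_k):=P(x')-\exp(x_k)\,e.$$

Then $0$ is a regular value of $u:\Re^k\to\Re^{k-d}$, and $u^{-1}(0)=X\times\{0\}$, which we identify with $X$. Extend $\varphi$ smoothly to $\Re^k$ so that (4), with $\xi_i=x_i$, holds in a neighborhood of each $x^\nu$ in $\Re^k$.

Near $x^\nu$, write $x=(\xi,\zeta)$ with $\xi=(x_i)_{i\in J_\nu}$. Since $\xi$ is a coordinate system on $X$, the Jacobian $Z_\nu:=D_\zeta u(x^\nu)$ is nonsingular. Choose disjoint closed cubes $W_\nu\subset(-1,1)^k$, centered at $x^\nu$, on which (4) holds and

$$|x_i|<\tfrac18\ \ (i\in J_\nu),\qquad x_i>\tfrac38\ \ (i\le Nd,\ i\notin J_\nu),\qquad\|I-Z_\nu^{-1}D_\zeta u(x)\|_\infty\le\tfrac14.\tag{5}$$

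[**Comment**: The constants implied by $O(\cdot)$ below depend only on the objects chosen in this step.]

**Step 2:** Choose $0<\delta<\kappa<1/8$, with $\kappa$ and $\delta/\kappa$ small. Choose ridge sums $\tilde u_1,\dots,\tilde u_{k-d},\tilde\varphi$ that are $\delta$-close to $u_1,\dots,u_{k-d},\varphi$. [**Comment**: See Lemma 2 at the end of this section.] Set

$$\tilde f:=\tilde\varphi+\kappa\Lambda,\qquad\Lambda(x):=\sum_{i\le Nd}\sigma_i\left(\tfrac14-[x_i+\tfrac14]_++2[x_i]_+-[x_i-\tfrac14]_+\right).$$

[**Comment**: The expression in parentheses equals $\min\{|x_i|,1/4\}$. It turns each critical point into a corner of the same index.]

Number all the terms $[a_j^Tx-b_j]_+$ of $\tilde u$, $\tilde\varphi$ and $\Lambda$ consecutively, keeping terms of different functions distinct. For $i\le Nd$, give the number $i$ to the term $[x_i]_+$ of $\Lambda$.

**Step 3:** The variables of the problem are $x,y^+,y^-\in\Re^k$ and one $y_j$ for each term. With the abbreviation $\hat x:=x-y^++y^-$, the complementarity constraints are

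$$0\le y_i^+\perp y_i^+-x_i+2\ge0,\qquad0\le y_i^-\perp y_i^-+x_i+2\ge0\qquad i=1,\dots,k,\tag{6}$$

$$0\le H_j:=y_j\ \perp\ G_j:=y_j-a_j^T\hat x+b_j\ge0\qquad\forall\,j.\tag{7}$$

Obtain $h$ from $\tilde u$, and $f$ from $\tilde f$, by replacing the $j$th term with $y_j$ and then $x$ with $\hat x$. All data are affine, $p=0$, and $n-m-q=k-(k-d)=d$.

**Step 4:** Perturb the $b_j$ and the constant terms of $\tilde u$ by less than $\delta$, so that $\delta$-closeness is retained and the LICQ holds at every feasible point. [**Comment**: Note 3 shows that this is possible.]

**Note 2:** Constraints (6) say that $y^+=[x-2]_+$ and $y^-=[-x-2]_+$, so $\hat x$ is the projection of $x$ onto $K$. Constraints (7) say that $y_j=[a_j^T\hat x-b_j]_+$, and $h=0$ then says that $\tilde u(\hat x)=0$. For small $\delta$, the compact set

$$\tilde X:=\{x\in K:\tilde u(x)=0\}$$

is close to $X$ and so lies in $(-1,1)^k$. Hence $\hat x=x$ at feasible points, and $\mathcal F_0$ is the graph of a continuous function on $\tilde X$. Near $\mathcal F_0$, constraints (6) amount to the equations $y^\pm=0$. We may therefore delete (6) and $y^\pm$ when checking the LICQ or stationarity.

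**Note 3:** After this deletion, the gradients do not depend on the numbers perturbed in Step 4. Suppose some of the functions $G_j,H_j,h_l$ have dependent gradients, and fix one dependence relation. It must involve some $G_j$ or $h_l$, since the $\nabla H_j$ are independent. These functions can then vanish simultaneously only if the corresponding nontrivial linear combination of the $b_j$ and the constant terms of $\tilde u$ is zero. Thus it suffices to avoid finitely many hyperplanes. This is the affine case of the genericity argument in [18].

**Note 4:** The resulting problem can be put in the form of the test problems in [7], where $H_i(x,y)=y_i$ and $q=0$. At a feasible point, select one active function from each pair and rename it $H_i$. By the LICQ, these functions extend to an affine coordinate system on $\{h=0\}$.

**Lemma 2** *For every smooth $w$ on $\Re^k$ and every $\delta>0$, some ridge sum is $\delta$-close to $w$. It remains $\delta$-close under small changes of $\alpha$ and the $b_j$.*

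**Proof.** Polynomials are dense in $C^1(K)$, and powers of linear forms span the polynomials. So it suffices to treat $w(x)=R(a^Tx)$, where $R$ is a polynomial in one variable. Interpolate $R$ piecewise linearly on a fine grid of an interval containing $a^TK$ in its interior. The interpolant gives a ridge sum. An admissible $\theta$ selects the slope of the current piece or, at a grid point, a number between the two adjacent slopes. These numbers converge uniformly to $R'$ as the grid is refined. The last assertion holds because $x$ and $\theta$ range over compact sets and admissibility is a closed condition on $(x,\theta,b)$. ■

## 4 Realization of Manifolds and Stationary Points

On a compact manifold with nonempty boundary, we require of a Morse function that it have no critical point on the boundary and that it attain its maximum exactly there. Every compact manifold carries a Morse function in this sense.

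**Theorem 2** *Let $X$ be a compact stably parallelizable manifold of dimension $d\ge1$, and let $\varphi$ be a Morse function on $X$. There is a problem (1) with affine $f$ and $n-m-q=d$, with $p=0$ if $X$ is closed and $p=1$ otherwise, for which the following hold:*

*(a) $\mathcal F_0$ is nonempty and bounded, and the uniform LICQ holds.*

*(b) $\mathcal S_t$ is diffeomorphic to $X$ for all small $t>0$, and $\mathcal F_0$ is homeomorphic to $X$.*

*(c) All C-stationary points are nondegenerate, and there is an index-preserving bijection between them and the critical points of $\varphi$. The B-stationary points correspond to the local minimizers of $\varphi$.*

**Proof.** Suppose first that $X$ is closed, and take the problem of Section 3.

(a) The set $\mathcal F_0$ is bounded by Note 2. To see that it is nonempty, fix $\nu$ and put $b^\nu:=(b_i)_{i\in J_\nu}$, whose entries are less than $\delta$ in magnitude. By (5) and $\delta$-closeness, for small $\delta$ the map

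$$\zeta\mapsto\zeta-Z_\nu^{-1}\tilde u(b^\nu,\zeta)$$

has Lipschitz constant at most $1/2$ in $\|\cdot\|_\infty$ on the slice $\xi=b^\nu$ of $W_\nu$. It moves the center of the slice by $O(\delta)$, so it maps the slice into itself. Hence $\tilde X\cap W_\nu$ contains exactly one point $\tilde x^\nu$ with $\xi=b^\nu$, and $\tilde x^\nu=x^\nu+O(\delta)$. The uniform LICQ now follows from Step 4 and Lemma 1.

(b) A pair $y>0$, $y-s>0$ with product $t$ has $y=\psi_t(s)$. Thus on $\mathcal S_t$,

$$\hat x=x-\psi_t(x-2)+\psi_t(-x-2),\qquad y_j=\psi_t(a_j^T\hat x-b_j),$$

with $\psi_t$ applied componentwise. Substituting these expressions into $h$ and $f$ gives smooth functions $u^t(x)$ and $f^t(x)$. By Lemma 1 and Note 2, for small $t$ the set $\mathcal S_t$ is the graph of a smooth function on $\{x\in[-1,1]^k:u^t(x)=0\}$.

On $[-1,1]^k$, $\hat x$ converges to $x$ in the $C^1$ norm as $t\to0$. If also $x\to\bar x$, then every limit of the vector $(\psi_t'(a_j^T\hat x-b_j))_j$ is admissible at $\bar x$. Compactness and $\delta$-closeness therefore give, for all small $t$,

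$$\|u^t-u\|_{C^1}=O(\delta),\qquad\|f^t-\varphi\|_{C^1}=O(\kappa)\qquad\text{on }[-1,1]^k.\tag{8}$$

Since $0$ is a regular value of $u$, for small $\delta$ the zero set of $u^t$ meets each normal disc of a fixed tubular neighborhood of $X$ once, transversally, and has no other points. So it is the image of $X$ under an embedding that is $C^1$-close to the inclusion. This and Theorem 1 prove (b).

(c) We use the reduced problem of Note 2. Given $\mu$, let $\pi_j$ be the coefficient of $y_j$ in $f+\mu^Th$. The $y_j$-component of (2) reads $v_j+w_j=\pi_j$. The remaining requirements on $v_j$ and $w_j$ say exactly that

$$v_j=\theta_j\pi_j,\qquad w_j=(1-\theta_j)\pi_j$$

for some $\theta$ admissible at $x$. The $x$-component of (2) then reads

$$\nabla^\theta\tilde f+\sum_l\mu_l\nabla^\theta\tilde u_l=0.\tag{9}$$

Thus $x\in\tilde X$ gives a C-stationary point if and only if (9) holds for some $\mu$ and some admissible $\theta$.

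On the compact part of $X$ outside the interiors of the $W_\nu$, the vectors $\nabla\varphi,\nabla u_1,\dots,\nabla u_{k-d}$ are linearly independent. The vectors in (9) differ from these gradients by $O(\kappa)$, and $\tilde X$ approaches $X$ as $\delta\to0$. So for small $\kappa$, (9) has no solution with $x\in\tilde X$ outside the $W_\nu$.

Now let $x\in\tilde X\cap W_\nu$ satisfy (9). By (5),

$$\nabla^\theta\Lambda=\sum_{i\in J_\nu}\sigma_i(2\theta_i-1)e_i.$$

On $W_\nu$, the function $\varphi$ does not depend on $\zeta$ and $D_\zeta u$ has a bounded inverse. Hence the $\zeta$-component of (9) gives $\mu=O(\delta)$. The $\xi$-component then gives

$$2x_i+\kappa(2\theta_i-1)=O(\delta)\qquad\forall\,i\in J_\nu.\tag{10}$$

If $x_i>b_i$, then $\theta_i=1$ and the left-hand side is at least $\kappa-2\delta$. If $x_i<b_i$, it is at most $-\kappa+2\delta$. Both are impossible when $\delta/\kappa$ is small. Therefore $x=\tilde x^\nu$.

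Conversely, at $\tilde x^\nu$ the $d$ pairs indexed by $J_\nu$ are biactive, so there are at least $m+d+q=n$ active functions. By the LICQ, no other pair is biactive and the active gradients form a basis. Hence (2) has a unique solution in which the inactive functions have zero multipliers. For $i\in J_\nu$, the variable $y_i$ does not occur in $h$, so $\pi_i=2\kappa\sigma_i\ne0$. Define $\theta_i:=v_i/\pi_i$ for these $i$, and let the other $\theta_j$ take their unique admissible values.

Then (9) holds. So does (10), because its derivation did not use $\theta_i\in[0,1]$ for $i\in J_\nu$. Since $|x_i|<\delta$, we obtain $2\theta_i-1=O(\delta/\kappa)$, and so $0<\theta_i<1$. Thus $v_i$ and $w_i$ are nonzero and have the sign of $\sigma_i$. The Hessian condition is vacuous. Hence $\tilde x^\nu$ gives a nondegenerate C-stationary point with the same index as $x^\nu$, and it is B-stationary exactly when $\sigma_i=1$ for all $i\in J_\nu$. Its objective value is $\varphi(x^\nu)+O(\kappa)$.

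Finally, suppose $\partial X\ne\emptyset$, and normalize $\varphi$ to have maximum $0$. Form the double $Y$ of $X$, using $-\varphi$ as the collar coordinate, and extend $\varphi$ by $-\varphi$ on the second copy. The result is a Morse function on $Y$ with regular value $0$ and $X=\{\varphi\le0\}$. The closed manifold $Y$ is stably parallelizable, being the boundary of $X\times[0,1]$ with its corners rounded.

Apply the construction to $(Y,\varphi)$, and add the constraint $g:=f-\rho\le0$. For each set of active functions whose gradients span $\nabla f$, the function $f$ is constant where they all vanish. Choose $\rho$ near $0$ and different from these finitely many constants. The LICQ then persists, which gives (a).

If $\kappa$ and $|\rho|$ are small, (8) shows that $g$ on the smoothed feasible set of the closed problem is $C^1$-close to $\varphi$ on $Y$. So $0$ is a regular value of every convex combination of these two functions, and their sublevel sets at $0$ are diffeomorphic. This gives (b).

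At a C-stationary point with $g=0$, equation (2) would put $(1+\lambda)\nabla f$ in the span of the other active gradients, contrary to the choice of $\rho$. The C-stationary points with $g<0$ are those of the closed problem with $f<\rho$, and they correspond to the critical points with $\varphi<0$. This gives (c). ■

Rounding corners changes neither the homeomorphism type nor stable parallelizability. So Theorems 1 and 2 combine as follows.

**Corollary 1** *Let $d\ge1$. Up to homeomorphism, the nonempty bounded feasible sets of problems (1) with $d$ degrees of freedom that satisfy the uniform LICQ are exactly the compact stably parallelizable $d$-manifolds. Those with $p=0$ are exactly the closed ones.*

We next count stationary points.

**Theorem 3** *Let $d\ge1$, and let $s_0,\dots,s_d$ be nonnegative integers. Consider problems (1) with $d$ degrees of freedom, a nonempty bounded feasible set, the uniform LICQ, and only nondegenerate C-stationary points. One of them has exactly $s_i$ C-stationary points of index $i$, for every $i$, if and only if*

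$$\sum_{i=0}^ds_i\tau^i=\sum_{i=0}^d\beta_i\tau^i+(1+\tau)Q(\tau)\tag{11}$$

*for some polynomial $Q$ with nonnegative integer coefficients and some nonnegative integers $\beta_i$ satisfying one of the following:*

*(i) $\beta_0\ge1$, $\beta_i=\beta_{d-i}$ for all $i$, and $\beta_{d/2}$ is even if $d$ is even;*

*(ii) $\beta_0>\beta_d$.*

*If $p=0$ is required, the same holds with (i) alone. In both cases $f$ can be taken affine.*

**Proof.** For necessity we use the deformation and cell-attachment theorems of [9], which apply when the feasible set is compact and the LICQ holds throughout. They state that the sublevel sets of $f$ keep their homotopy type across levels with no C-stationary point, and that passing a level with a single, nondegenerate C-stationary point attaches a cell whose dimension is its index.

We may assume that the stationary values are distinct, by adding to $f$ a small smooth function that is constant near each stationary point. [This creates no new stationary points, since under the LICQ the multipliers are bounded and C-stationarity passes to limits.] The cell attachments give the Morse relations (11), with $\beta_i$ the rational Betti numbers of $\mathcal F_0$.

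By Theorem 1, $\mathcal F_0$ is homeomorphic to a compact stably parallelizable manifold, which is in particular orientable. So $\beta_0$ counts its components and $\beta_d$ its closed components. If some component has a boundary, then (ii) holds. Otherwise, and in particular if $p=0$, Poincaré duality gives $\beta_i=\beta_{d-i}$. The top Stiefel–Whitney class vanishes, so the Euler characteristic is even. For even $d$, the Euler characteristic is congruent to $\beta_{d/2}$ modulo $2$. Thus (i) holds.

For sufficiency in case (i), take the connected sum of $S^d$, $\beta_i$ copies of $S^i\times S^{d-i}$ for each $0<i<d/2$, and, if $d$ is even, $\beta_{d/2}/2$ copies of $S^{d/2}\times S^{d/2}$. Add $\beta_0-1$ disjoint spheres. This manifold is a closed hypersurface of $\Re^{d+1}$, so it is stably parallelizable.

In case (ii), take a $d$-ball with $\beta_i$ trivially attached $i$-handles for each $0<i<d$, which embeds in $\Re^d$. Add $\beta_d$ disjoint spheres and $\beta_0-\beta_d-1$ disjoint balls.

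In both cases, the evident handle decomposition gives a Morse function with $\beta_i$ critical points of index $i$. By (11), $Q$ has degree less than $d$. For each monomial $\tau^i$ of $Q$, counted with multiplicity, introduce a cancelling pair of critical points of indices $i$ and $i+1$. Now apply Theorem 2. ■

In particular, if $p=0$, then the total number of C-stationary points is even. For any $p$, the counts $(1,0,1,0,1)$ are impossible, although a Morse function on the complex projective plane has them. By Note 1, and since [9] covers nonlinear constraints, allowing $C^\infty$ constraints with a compact feasible set and the LICQ throughout enlarges neither the list in Corollary 1 nor that in Theorem 3.

## 5 Some Examples

Without the LICQ, every compact polyhedron is homeomorphic to a feasible set. After one barycentric subdivision, a set of vertices spans a simplex exactly when its members are pairwise adjacent. The polyhedron is then described by $z\ge0$, $\sum_iz_i=1$, and $z_iz_j=0$ for distinct nonadjacent $i,j$. By Corollary 1, however, no description satisfying the uniform LICQ exists for the Möbius band or the Klein bottle, which are not orientable. Nor does one exist for the complex projective plane, whose Euler characteristic is odd.

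For $d\le3$, stable parallelizability is equivalent to orientability, so exactly the compact orientable manifolds occur. In higher dimensions, every homotopy sphere is stably parallelizable [11, Theorem 3.1], and Milnor's exotic 7-spheres carry Morse functions with two critical points [14]. Theorem 2 therefore gives two problems with affine data, each having two C-stationary points and a feasible set homeomorphic to $S^7$, whose smoothed feasible sets are not diffeomorphic.

A connected closed manifold has a Morse function with only one local minimizer. So every connected closed stably parallelizable manifold is homeomorphic to the feasible set of a problem with a unique B-stationary point. However complicated the manifold, an algorithm that finds a B-stationary point solves that problem globally.

The construction of Section 3 makes no attempt to keep $m$ small. For surfaces, a direct construction is nearly optimal.

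**Theorem 4** *For $\gamma\ge1$, let $m(\gamma)$ be the least $m$ among problems (1) with $p=0$ that satisfy the uniform LICQ and whose feasible set is a connected closed surface of genus $\gamma$. Then*

$$\gamma\le1+(m(\gamma)-4)\,2^{m(\gamma)-3},\qquad m(\gamma)\le\lfloor\log_2\gamma\rfloor+4.$$

*Consequently, $m(\gamma)/\log_2\gamma\to1$ as $\gamma\to\infty$.*

**Proof.** Here $d=2$ by Theorem 1. Setting one function of each pair to zero divides $\mathcal F_0$ into at most $2^m$ pieces. By the LICQ, each nonempty piece is a polygon with at most $m$ sides, each side belongs to two polygons, and each vertex to four. A polygon with $\ell$ sides thus contributes $1-\ell/4$ to the Euler characteristic $2-2\gamma\le0$. Hence $m\ge4$ and $2-2\gamma\ge2^m(1-m/4)$, which is the first inequality.

For the second, start from the octahedral sphere given by $0\le y\perp w\ge0$ and $\sum_{i=1}^3(y_i+w_i)=1$. It satisfies the LICQ and has three pairs. It suffices to show that one more pair can turn genus $\gamma\ge0$ into either $2\gamma$ or $2\gamma+1$, for we can then follow the binary digits of the desired genus.

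Let $L$ be a linear function with distinct values at the vertices of $\mathcal F_0$. Then $f:=L$ has exactly one global minimizer on $\mathcal F_0$. To obtain exactly two, take an index $i$ that is biactive at some vertex. By the LICQ, the maxima $G^*$ and $H^*$ of $G_i$ and $H_i$ on $\mathcal F_0$ are positive. Let $z'$ and $z''$ minimize $L$ among the vertices with $G_i=G^*$ and $H_i=H^*$, respectively. For small $\omega>0$, the global minimizers of

$$f:=-G_i/G^*-\bigl(1+\omega L(z'')-\omega L(z')\bigr)H_i/H^*+\omega L$$

are exactly $z'$ and $z''$.

In either case, take $\rho$ slightly above the minimum of $f$. The set $\mathcal F_0\cap\{f\le\rho\}$ consists of one or two discs, each made of four triangles. Add two variables and the constraints

$$0\le y_0\perp w_0\ge0,\qquad y_0+w_0=f(z)-\rho.$$

The new feasible set is the double of $\mathcal F_0\cap\{f\ge\rho\}$, so its genus is $2\gamma$ or $2\gamma+1$, respectively. The LICQ could fail only where $f=\rho$ and $\nabla f$ is spanned by the old active gradients. But then $f$ would equal $\rho$ on a face, and hence at a vertex, contrary to the choice of $\rho$. Lemma 1 gives the uniform LICQ. ■

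The Euler characteristic count is the classical one for Coxeter's surfaces made of $2^m$ copies of an $m$-gon [3].

## 6 Conclusion

For bounded feasible sets with at least one degree of freedom, the only topological restriction imposed by the uniform LICQ is that the set be homeomorphic to a stably parallelizable manifold. Affine data already realize every such manifold and the critical points of every Morse function on it, and this determines all possible counts of nondegenerate C-stationary points. We have not treated unbounded feasible sets, and for $d\ge3$ we give no bound on the number of complementarity pairs that a given manifold requires.
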